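# Monotone Bases for Conjunctions of Two Unate DNF Formulas: A Quasi-Polynomial Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone basis for a Boolean function lists the orientations used in writing it as a conjunction of unate DNF formulas. Feigelson and Hellerstein showed that it is NP-hard to find a basis of size two when one exists, and that the class $\mathcal R^2$ of conjunctions of two unate DNF formulas is hard to learn properly. We ask how large a basis an efficient algorithm has to settle for. The answer is quasi-polynomial. Unless P = NP, no polynomial-time algorithm learns $\mathcal R^2$ with membership and equivalence queries using conjunctions of *any* number of unate DNF formulas. For targets with $n$ variables and $s$ terms, we give a learning algorithm that uses $n\,s^{O(\log s)}$ conjuncts and time $n^{O(1)}s^{O(\log s)}$. For some $c>0$, it is NP-hard to manage with $(ns)^{c\log(ns)}$ conjuncts. We also prove structural results. A disjoint DNF formula with $t$ terms has monotone dimension at most $n\,t^{O(\log t)}$, and the exponent is optimal up to a constant factor. For such formulas it is NP-hard to distinguish dimension 2 from dimension $(nt)^{\Omega(\log(nt))}$.

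## 1 Introduction

### 1.1 Overview

Bshouty's monotone theory [7] learns a function by writing it as a conjunction of unate DNF formulas. The orientations of the conjuncts form a *monotone basis*, and the least size of a basis is the *monotone dimension* of the function. Once a basis is known, the function can be learned with membership and equivalence queries in time polynomial in the number of variables, the DNF size, and the size of the basis. The difficulty lies in finding a basis.

In dimension 1 a basis can be found in polynomial time [4]. Feigelson and Hellerstein [10] studied the next case, the class $\mathcal R^2$ of conjunctions of two unate DNF formulas. They proved that polynomially many queries suffice to learn $\mathcal R^2$ properly, but that polynomial time does not suffice unless P = NP.

Their theorem rules out finding a basis of minimum size. A learner has no need of such a basis, since any basis of polynomial size would serve. We therefore ask the following question.

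*If a function has a monotone basis of size two, how small a basis can be found efficiently?*

We determine the logarithm of the answer up to a constant factor. Let $n$ be the number of variables and $s$ the number of terms of the target.

On the positive side, we show that $\mathcal R^2$ can be learned in time $n^{O(1)}s^{O(\log s)}$ using conjunctions of $n\,s^{O(\log s)}$ unate DNF formulas (Theorem 2).

Our main result is a matching lower bound (Theorem 6). For some $c>0$, learning $\mathcal R^2$ with $(ns)^{c\log(ns)}$ conjuncts is NP-hard. A polynomial-time algorithm cannot write down that many conjuncts. Hence $\mathcal R^2$ is learnable in polynomial time by conjunctions of unate DNF formulas, with no limit on their number, if and only if P = NP. Under the Exponential Time Hypothesis, the constant in the exponent marks a threshold: $(ns)^{C\log(ns)}$ conjuncts can be achieved in quasi-polynomial time for a large $C$, while $(ns)^{c\log(ns)}$ conjuncts require time $2^{(ns)^{\Omega(1)}}$. In the appendix we extend the polynomial-time hardness to PAC learning with membership queries.

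Both bounds come from studying *disjoint* DNF formulas, in which no assignment satisfies two terms. We show that a disjoint formula with $t$ terms has a basis of size $n\,t^{O(\log t)}$ (Theorem 1), and that some require size $t^{\Omega(\log t)}$ (Corollary 1). Moreover, it is NP-hard to tell whether the dimension of a disjoint formula is at most 2 or is $(nt)^{\Omega(\log(nt))}$ (Theorem 5). Up to the constant in the exponent, the gap thus extends to the largest value the dimension can take.

### 1.2 Relation to earlier work

The closest earlier result is the theorem of [10] that deciding whether the dimension is at most $k$ is NP-hard for each fixed $k\ge2$. We know of no stronger inapproximability result for the monotone dimension of disjoint formulas, and no earlier hardness result for learning $\mathcal R^2$ with these queries when extra conjuncts are allowed. For $k=2$, the instances of [10] are explicit lists of satisfying assignments. Such a function has an easily computed CNF formula of polynomial size, and hence an easily computed basis of polynomial size. A superpolynomial gap needs different instances. We do use the *assignment separators* of [10] as a component of ours.

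Hardness results that allow oversized hypotheses are known for other classes. For example, without membership queries it is hard to learn 2-term DNF formulas using any constant number of terms [1]. Our bound allows membership queries and excludes every polynomial size. It is still a bound for a particular kind of hypothesis. Indeed, our hard targets are disjoint DNF formulas, which can be learned in polynomial time as multiplicity automata [6].

Disjoint, or unambiguous, DNF formulas are closely tied to the clique versus independent set problem. Our upper bound adapts the halving argument that Yannakakis gave for that problem [15]. Lower bounds for it were proved by Göös [11] and by Balodis et al. [5], and the optimal bound by Pabbaraju [13]. Our reduction uses Pabbaraju's system of set pairs; Lemma 10 is a deterministic version of his construction, with an adjustable density. The conclusions of these papers concern CNF width and rectangle covers, which do not bound the monotone dimension from below. For instance, $\bigvee_i x_iy_i$ has dimension 1, although covering its zeros takes exponentially many subcubes or rectangles.

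The remaining tools of the reduction are standard: a bounded-occurrence form of the PCP theorem [9], the use of expanders to enforce equality [14], and the derandomization of products [2, 12].

Our learning algorithm calls Bshouty's algorithm as a subroutine, and it orients unate variables as in [4]. Feigelson and Hellerstein showed that a candidate pair of orientations can otherwise fail in two ways [10, Lemma 8]. One involves only two variables, and the other is the source of NP-hardness. Our algorithm repairs failures of the first kind and avoids the second kind by enlarging the basis.

## 2 Preliminaries

### 2.1 Basic Definitions

Let $V$ be a set of $n$ Boolean variables. For an assignment $a$ to $V$, we write $\bar a$ for its complement, $a|_X$ for its restriction to $X\subseteq V$, and $a_{\neg x}$ for the result of flipping $x$. If $\rho$ is a partial assignment, $\rho/a$ is the result of overwriting $a$ with $\rho$.

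An assignment is *positive* or *negative* for $f$ according to the value of $f$ on it. A variable $x$ is *sensitive* at a negative assignment $y$ if $y_{\neg x}$ is positive. A *walk* is a sequence of assignments, each obtained from the previous one by a single flip. It is positive if all of its assignments are.

All terms are assumed to be satisfiable. Two terms *meet* if some assignment satisfies both. If they do not meet, some variable occurs in them with opposite signs. A DNF formula is *disjoint* if no two of its terms meet, and *unate* if no variable occurs in it with both signs. Logarithms are to base 2.

### 2.2 Query Learning

We use Angluin's model [3]. A membership query returns the value of the target on a chosen assignment. An equivalence query proposes a hypothesis and receives either "yes" or an assignment on which the hypothesis is wrong. An algorithm learns a class *in terms of* $\mathcal H$ if it identifies every target in the class and all of its hypotheses, including its output, belong to $\mathcal H$. Outside the appendix, all algorithms are deterministic.

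### 2.3 Monotone Dimension

Write $p\le_b q$ if $p$ agrees with $b$ on every variable on which $p$ and $q$ differ. This is a partial order with least element $b$, and $\le_{\bar b}$ is its reverse. A function has *orientation* $b$ if it is nondecreasing with respect to $\le_b$. An orientation of a unate DNF formula can be read off from its literals.

Let $\mathcal M_b(f)$ be the function that is 1 at $q$ iff there is a positive assignment $p\le_b q$. We say that $b$ *rejects* $q$ if $\mathcal M_b(f)(q)=0$. A set $B$ is a *monotone basis* for $f$ if every negative assignment is rejected by a member of $B$; equivalently, $f=\bigwedge_{b\in B}\mathcal M_b(f)$. The least size of a basis is $Mdim(f)$.

We call $f$ *$b$-convex* if $q$ is positive whenever $p\le_b q\le_b p'$ and $p,p'$ are positive. The following facts are elementary (cf. [7, 10]).

**Lemma 1**

1. *For a term $T$, $\mathcal M_b(T)(q)=1$ iff $b$ satisfies every literal of $T$ that $q$ falsifies. Also $\mathcal M_b(\bigvee_i T_i)=\bigvee_i\mathcal M_b(T_i)$.*
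2. *If $f$ is a conjunction of functions with orientations $b_1,\dots,b_k$, then $\{b_1,\dots,b_k\}$ is a basis for $f$.*
3. *If $B$ is a basis for $f$ and $y$ is negative, then some member of $B$ agrees with $y$ on all the variables that are sensitive at $y$.*
4. *$\{b,\bar b\}$ is a basis for $f$ iff $f$ is $b$-convex.*

**Proof:** Parts 1 and 4 follow directly from the definitions. For part 2, a conjunct with orientation $b_i$ that vanishes at $q$ vanishes at every $p\le_{b_i}q$, so $b_i$ rejects $q$. For part 3, let $b$ reject $y$. If $b(x)\ne y(x)$, then $y_{\neg x}\le_b y$, so $x$ is not sensitive at $y$. ∎

### 2.4 The formula classes $\mathcal R^k$ and $\mathcal R^*$

Let $\mathcal R^k$ consist of the conjunctions of at most $k$ unate DNF formulas, and let $\mathcal R^*=\bigcup_k\mathcal R^k$. The *size* of a target in $\mathcal R^2$ is the least total number of terms in an $\mathcal R^2$ formula for it. In asymptotic bounds we take sizes to be at least 2.

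A target of size $s$ has a DNF formula with at most $s^2$ terms. Conversely, by Lemma 1, a DNF formula with $t$ terms and dimension at most 2 is equivalent to an $\mathcal R^2$ formula with at most $2t$ terms.

## 3 Disjoint DNF formulas have bases of quasi-polynomial size

In this section we construct a candidate basis from a set of terms, and show that it can fail in only one way. Disjoint formulas cannot fail in that way. The general statement will be needed in Section 4. We begin with a halving argument.

**Lemma 2** *Let a set of at most $t$ vertices be divided into parts. Suppose a relation "beats" is given such that, of any two vertices in different parts, at least one beats the other. Then there is a set $S$ of at most $\lceil5\log t\rceil$ vertices such that the vertices beaten by no member of $S$ all lie in one part.*

**Proof:** Start with $S=\emptyset$. Form a graph on the vertices not yet beaten by $S$, joining two of them if they lie in different parts. Suppose that it has $e>0$ edges.

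Choose vertices $u$ and $v$ independently, with probability proportional to degree. No edge lies inside a part, so each part has probability at most $1/2$. Hence $u$ and $v$ lie in different parts with probability at least $1/2$, and by symmetry $u$ beats $v$ with probability at least $1/4$. Some vertex therefore beats a set of vertices of total degree at least $e/2$. Adding it to $S$ removes at least $e/4$ edges.

There are fewer than $t^2$ edges at the start, and $(3/4)^{5\log t}\le t^{-2}$. So no edges remain after $\lceil5\log t\rceil$ steps. ∎

**Lemma 3** *Let $\mathcal T$ be a set of at most $t$ terms on $n$ variables, where $t\ge1$, and let $h$ be an assignment. In time $n^{O(1)}t^{O(\log t)}$ one can construct a set $B(\mathcal T,h)$ of at most $3(n+1)(t+1)^{2\lceil5\log t\rceil}$ assignments with the following property.*

*Let $F$ be the disjunction of some of the terms in $\mathcal T$, and suppose that no member of $B(\mathcal T,h)$ rejects $q$ with respect to $F$. Then $F$ has terms $T_0,\dots,T_r$, $r\ge0$, such that consecutive terms meet and*
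$$\mathcal M_h(T_0)(q)=\mathcal M_{\bar h}(T_r)(q)=1.$$

**Proof:** Number the variables $x_1,\dots,x_n$. Let $g_i$ be $h$ with $x_1,\dots,x_i$ flipped, so that $g_0=h$ and $g_n=\bar h$. For an assignment $g$ and a set $S$ of terms, obtain $g[S]$ from $g$ by flipping each variable on which $g$ falsifies a literal of some term in $S$.

For each $0\le i\le n$ and each $S\subseteq\mathcal T$ with $|S|\le2\lceil5\log t\rceil$, place $g_i[S]$ in $B(\mathcal T,h)$. Also include the assignments obtained from it by flipping $x_i$ (if $i\ge 1$) or by flipping $x_{i+1}$ (if $i<n$). The bounds on size and time are immediate.

Fix $F$ and $q$ as in the statement. For a term $T$ of $F$, let $T^-$ be the set of variables whose literals in $T$ are falsified by $q$, and let $T^+$ be the set of its other variables. Let $Z(g)$ be the set of variables on which $g$ differs from $q$. Call $T$ *live* for $g$ if $T^-\subseteq Z(g)$. By Lemma 1, this means that $\mathcal M_g(T)(q)=1$, and $g$ rejects $q$ iff no term is live for $g$.

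If $T$ is live for $g$, then $g$ falsifies exactly those literals of $T$ whose variables are in $T^+\cap Z(g)$. So if every term in $S$ is live for $g$, then
$$Z(g[S])=Z(g)\setminus\bigcup_{T\in S}T^+.\tag{1}$$
Say that $T$ *beats* $T'$ if $T^+\cap (T')^-\ne\emptyset$. By (1), the terms live for $g[S]$ are those that are live for $g$ and beaten by no member of $S$.

Join two terms of $F$ if they meet, and consider the connected components of the resulting graph. Two terms in different components contain opposite literals. Since $q$ satisfies exactly one of these literals, one of the two terms beats the other. We may therefore apply Lemma 2 to the terms live for $g_i$. We obtain a set $S_i$ of at most $\lceil5\log t\rceil$ such terms, and a component $\Gamma_i$ containing every term that is live for $g_i$ and not beaten by $S_i$.

We claim that $\Gamma_{i-1}=\Gamma_i$ for $1\le i\le n$. The sets $Z(g_{i-1})$ and $Z(g_i)$ differ only in $x_i$. Let $g$ be whichever of $g_{i-1},g_i$ has the larger set, and let $S=S_{i-1}\cup S_i$. Every term in $S$ is live for $g$. Obtain $g^*$ from $g[S]$ by setting $x_i$ to $q(x_i)$. Then $g^*\in B(\mathcal T,h)$, and by (1),
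$$Z(g^*)=\bigl(Z(g_{i-1})\cap Z(g_i)\bigr)\setminus\bigcup_{T\in S}T^+.$$
Since $g^*$ does not reject $q$, some term is live for it. That term is live for both $g_{i-1}$ and $g_i$, and is not beaten by $S$. It therefore lies in both $\Gamma_{i-1}$ and $\Gamma_i$, which proves the claim.

Finally, neither $g_0[S_0]$ nor $g_n[S_n]$ rejects $q$. Hence $\Gamma_0$ contains a term live for $h$, and $\Gamma_n$ contains a term live for $\bar h$. Since $\Gamma_0=\Gamma_n$, these terms are joined by a path. ∎

**Theorem 1** *A disjoint DNF formula with $t$ terms on $n$ variables has a monotone basis of size $n\,t^{O(\log t)}$, and such a basis can be computed in time $n^{O(1)}t^{O(\log t)}$.*

**Proof:** Apply Lemma 3 to the terms of the formula, with any $h$. Suppose that no member of $B(\mathcal T,h)$ rejects $q$. Distinct terms do not meet, so $T_0=T_r$. A literal of $T_0$ falsified by $q$ would be satisfied by both $h$ and $\bar h$. Hence $q$ satisfies $T_0$ and is positive. ∎

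## 4 Conjunctions of two unate DNF formulas are learnable with quasi-polynomially many conjuncts

Fix a target $f=f_1\wedge f_2$ of size $s$, and let $b_1,b_2$ be orientations of $f_1,f_2$. Fix also a DNF formula for $f$ with $t\le s^2$ terms. None of these is known to the learner.

The learner repeatedly builds a candidate basis using Lemma 3 and tries to learn $f$ with it. We show that each failure yields either a new term for use in Lemma 3, or new information about $b_1$ and $b_2$.

This information is recorded in a *state*. A state consists of an assignment $h$, a partition $V=W\cup Y$, a partition of $Y$ into *blocks*, and marks on some of the variables in $W$. We maintain two conditions.

**Condition 1:** If $x\in W$ is marked, then $h(x)\in\{b_1(x),b_2(x)\}$.

**Condition 2:** $b_1$ and $b_2$ differ on every variable in $Y$, and on each block $h$ coincides with $b_1$ or with $b_2$.

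Initially $W=V$, nothing is marked, and $h$ is arbitrary. A *correction* is a negative assignment $y$, together with either

1. a variable $x\in W$ that is sensitive at $y$ and has $y(x)\neq h(x)$, or
2. two variables $x,x'\in Y$, in different blocks, that are both sensitive at $y$.

**Lemma 4** *Given a correction, the state can be updated in polynomial time so that Conditions 1 and 2 are preserved. There can be at most $3n$ such updates.*

**Proof:** By Lemma 1, one of $b_1,b_2$ agrees with $y$ on the variables named in the correction.

Consider a correction of the first type. If $x$ is unmarked, mark it and set $h(x)=y(x)$. If $x$ is marked, then both values occur among $b_1(x),b_2(x)$. In that case move $x$ to $Y$, as a block by itself.

For a correction of the second type, complement $h$ on the block of $x$ if necessary, so that $h(x)=y(x)$. Do the same for $x'$. On both blocks $h$ now coincides with the $b_i$ that agrees with $y$ at $x$ and $x'$. Merge the two blocks.

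Each variable causes at most two updates of the first type, and there are fewer than $n$ merges. ∎

A *witness against* a set $B$ consists of a negative assignment $q$ and, for each $g\in B$, a positive assignment $p_g\le_g q$. The next lemma is Bshouty's algorithm, run on a set that need not be a basis.

**Lemma 5** [7] *Given a set $B$ of assignments, one can either learn $f$ or find a witness against $B$, using membership queries and equivalence queries from $\mathcal R^{|B|}$, in time polynomial in $n$, $t$ and $|B|$.*

**Proof:** For each $g\in B$ keep a set $P_g$ of positive assignments, initially empty. Let $H_g$ be the unate DNF formula, with one term for each member of $P_g$, that accepts $a$ iff $p\le_g a$ for some $p\in P_g$. Use the hypothesis $\bigwedge_g H_g$. A negative counterexample gives a witness.

Given a positive counterexample $a$, choose $g$ with $H_g(a)=0$. Starting from $a$, flip variables to their values in $g$, one at a time and staying positive, until no such flip is possible. Add the resulting assignment $p$ to $P_g$. It is new, because $p\le_g a$. If $T$ is a term of $f$ satisfied by $p$, then $p$ agrees with $g$ outside the variables of $T$, so $p$ is determined by $T$ and $g$. Thus $|P_g|\le t$ throughout. ∎

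For an assignment $z$ to $W$, let $f_z$ be the function of $Y$ obtained by fixing $W$ to $z$. Put $b=b_1|_Y$. By Condition 2, $f_z$ is a conjunction of functions with orientations $b$ and $\bar b$, so it is $b$-convex. For assignments to $Y$ we abbreviate $\le_{h|_Y}$ to $\le$.

The function $f_z$ need not be convex in the order $\le$. However, a violation can be turned into a correction if its endpoints are joined by a positive walk.

**Lemma 6** *Suppose we are given $z$, a positive walk for $f_z$ from $p$ to $p'$, and a negative assignment $q$ of $f_z$ with $p\le q\le p'$. Then a correction can be found with membership queries, in time polynomial in $n$ and the length of the walk.*

**Proof:** View the walk as a sequence of flips. Exchanging two consecutive flips from different blocks alters just one assignment of the walk. Whenever we make such an exchange, we query the new assignment. If it is negative, then both variables are sensitive at it, and we have a correction. Suppose that this never happens.

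First use exchanges to make the flips of each block consecutive. The walk now has one segment for each block $X$. The endpoints of this segment agree outside $X$, and on $X$ they equal $p|_X$ and $p'|_X$. They are comparable under $\le$. Since $h$ coincides on $X$ with $b$ or with $\bar b$, they are also comparable under $\le_b$. By $b$-convexity, every shortest walk between them is positive. Replace the segment by a shortest walk whose restriction to $X$ passes through $q|_X$. Call the flips made before reaching $q|_X$ *early*, and the others *late*.

Within each block, the early flips precede the late ones. Exchanges between different blocks therefore suffice to bring all the early flips to the front. The result is a positive walk through $q$, which is impossible. ∎

For $p\le p'$, the *box* $[p,p']$ is the term on $Y$ satisfied by exactly those $a$ with $p\le a\le p'$. Given a positive assignment $a$ of $f_z$, we *grow* a box from $a$ as follows. Walk downward from $a$ in the order $\le$, through positive assignments of $f_z$, until no further step is possible. Call the endpoint $p$. Similarly, walk upward from $a$ to an endpoint $p'$. The box $[p,p']$ is satisfied by $a$, and it comes with a positive walk for $f_z$ from $p$ to $p'$. It may also contain negative assignments.

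As in Lemma 5, $p$ is determined by the state and by any term of $f$ that $(z,p)$ satisfies. The same is true of $p'$. So while the state is unchanged, *at most $t^2$ different boxes can be grown*, over all choices of $z$ and $a$.

For a set $\mathcal T$ of boxes, let $B^+(\mathcal T)$ consist of the members of $B(\mathcal T,h|_Y)$, each extended to $V$ by $h|_W$.

**Lemma 7** *Given a witness against $B^+(\mathcal T)$, one can either find a correction or grow a box that is not in $\mathcal T$. This takes membership queries and time polynomial in $n$, $|\mathcal T|$ and $|B^+(\mathcal T)|$.*

**Proof:** Let the witness consist of $q$ and the assignments $p_g$. Put $z=q|_W$ and $q'=q|_Y$.

For each $g$, flip one at a time the variables of $W$ on which $p_g$ differs from $q$, querying after each flip. Since $p_g\le_g q$ and $g|_W=h|_W$, each flip moves a variable away from its value in $h$. The first negative answer, if there is one, therefore gives a correction of the first type. Otherwise $p_g|_Y$ is positive for $f_z$, and we grow a box from it.

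Suppose that no correction is found and that all these boxes are in $\mathcal T$. Let $F$ be their disjunction. The assignments $p_g|_Y$ show that no member of $B(\mathcal T,h|_Y)$ rejects $q'$ with respect to $F$. By Lemma 3, $F$ has boxes $[p_0,p_0'],\dots,[p_r,p_r']$ such that consecutive boxes meet and $p_0\le q'\le p_r'$. We find such a sequence by graph search.

Construct a walk from $p_0$ to $p_r'$ inside the union of these boxes, of length at most $n(r+1)$, and query $f_z$ along it. If the walk is positive, apply Lemma 6 to it and to $q'$. Otherwise we have found a negative assignment of $f_z$ in some box $[p_i,p_i']$. Apply Lemma 6 to that assignment and to the positive walk from $p_i$ to $p_i'$ that we just obtained in growing the box. ∎

**Theorem 2** *The class $\mathcal R^2$ can be learned in terms of $\mathcal R^*$ with membership and equivalence queries in time $n^{O(1)}s^{O(\log s)}$, using hypotheses with $n\,s^{O(\log s)}$ conjuncts.*

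**Proof:** Begin with the initial state and $\mathcal T=\emptyset$. In each round, apply Lemma 5 to $B^+(\mathcal T)$. If $f$ is not learned, apply Lemma 7 to the witness. If this produces a new box, add it to $\mathcal T$. If it produces a correction, update the state and empty $\mathcal T$.

At all times $|\mathcal T|\le t^2\le s^4$, so $|B^+(\mathcal T)|\le n\,s^{O(\log s)}$. By Lemma 4 there are at most $(3n+1)(t^2+1)$ rounds. ∎

## 5 Finding a substantially smaller basis is hard

The reduction has two stages. In the first we encode a constraint satisfaction problem as a set of assignments. A solution to the problem makes these assignments pairwise incomparable. In the second we place a copy of the set in each cell of a $w\times w$ grid, and combine the copies into a disjoint formula. Each term involves only $O(w)$ cells, which keeps the formula small. When there is no solution, a basis must nevertheless have size exponential in the total number $w^2$ of cells.

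We use two known results.

**Theorem 3** [9] *Consider CNF formulas in which each clause contains three distinct variables and each variable occurs in five clauses. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\varepsilon$ fraction of the clauses.*

**Theorem 4** [12] *Given $L$, $w$ and $0<\nu<1$, one can construct in time polynomial in $Lw/\nu$ a set $J\subseteq[L]^w$ that intersects every product $J_1\times\dots\times J_w\subseteq[L]^w$ of cardinality at least $\nu L^w$.*

A *pattern* is a partial assignment with nonempty domain. An assignment *matches* a pattern if the two agree on that domain. The following promise problem has two parameters, an integer $\Delta\ge2$ and a rational $0<\delta<1$.

**Pattern Avoidance Problem**

**Instance:** A set $X$ of variables, and $\Delta$ lists of patterns $(\rho_{\sigma,1},\dots,\rho_{\sigma,L})$, $\sigma\in[\Delta]$. Two patterns in the same list are either equal or have disjoint domains. The complement of each pattern also occurs in some list.

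**Question:** Call an assignment *poor* if it matches at least $\delta L$ entries of some list. Does some assignment match no pattern (a yes-instance), or is every assignment poor (a no-instance)?

**Lemma 8** *For some constants $\Delta$ and $\delta$, the pattern avoidance problem is NP-hard.*

**Proof:** Let $\varphi$ be a formula as in Theorem 3, with $m$ clauses. Build an expander graph on the clauses. That is, the maximum degree is at most $d$, and at least $\eta|S|$ edges leave each set $S$ of at most $m/2$ vertices. Such graphs can be constructed in polynomial time, for suitable constants $d$ and $0<\eta\le1$ (see, e.g., [8]).

Let $X$ contain the variables of $\varphi$ and a new variable $z_C$ for each clause $C$. For each clause $C$, take the pattern that falsifies its three literals and sets $z_C=0$, together with the complement of this pattern. For each edge $CC'$, take the two patterns on $\{z_C,z_{C'}\}$ in which $z_C\ne z_{C'}$. There are at most $L=(d+2)m$ patterns.

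A satisfying assignment of $\varphi$, extended by setting every $z_C$ to 0, matches no pattern. Now suppose that every assignment falsifies at least $\varepsilon m$ clauses, and let $g$ be any assignment to $X$. Since $g$ and $\bar g$ match equally many patterns, we may assume in counting them that $S=\{C: g(z_C)=1\}$ has size at most $m/2$. If $|S|\ge\varepsilon m/2$, then $g$ matches at least $\eta\varepsilon m/2$ edge patterns. Otherwise it matches at least $\varepsilon m/2$ clause patterns.

The domain of each pattern intersects the domains of only a bounded number of others. Greedy coloring therefore divides the patterns into a constant number $\Delta$ of classes, each with pairwise disjoint domains. Replace any empty class by a copy of a nonempty one, and repeat entries to make each class a list of length $L$. We may take any rational $0<\delta\le\eta\varepsilon/(2\Delta(d+2))$. ∎

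Fix these constants, and fix an instance. Let $X'=X\cup\{y_1,\dots,y_\Delta\}$. For each $\sigma\in[\Delta]$, define an assignment $a_\sigma$ to $X'$ as follows. It sets $y_\sigma=1$, it disagrees with each pattern of list $\sigma$ on the whole of that pattern's domain, and it sets all other variables to 0. For $j\in[L]$, let
$$a_{\sigma,j}=\rho_{\sigma,j}/a_\sigma .$$
Let $A$ be the set of all the $a_\sigma$ and $a_{\sigma,j}$. Note that no $a_{\sigma,j}$ equals any $a_{\sigma'}$. In the language of [10], the first part of the next lemma says that $A$ has an assignment separator.

**Lemma 9**

1. *For a yes-instance, there is an assignment $b$ to $X'$ such that distinct members of $A$ are incomparable under $\le_b$.*
2. *If an assignment $g$ to $X'$ matches $\rho_{\sigma,j}$, then $a_{\sigma,j}\le_g a_\sigma$.*

**Proof:** For part 1, let $b$ match no pattern and set every $y_\sigma$ to 0. Members of $A$ that come from different lists $\sigma,\sigma'$ are incomparable because of $y_\sigma$ and $y_{\sigma'}$. Given two distinct members from the same list, there is a pattern $\rho$ in that list such that one of them matches $\rho$ and the other matches its complement. Since $b$ matches neither pattern, it agrees with each of the two members somewhere on the domain of $\rho$. So they are incomparable.

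For part 2, the two assignments differ exactly on the domain of $\rho_{\sigma,j}$, and there $a_{\sigma,j}$ agrees with $g$. ∎

We turn to the second stage. Let $\alpha=1/(4\Delta)$, let $w$ be a positive integer, and let $U=[w]\times[w]$. The elements of $U$ are *cells*. A set of cells is *heavy* if it lies in a single row and has at least $\alpha w$ members. The next lemma is the construction of Pabbaraju [13], with his random hashing replaced by a greedy rule.

**Lemma 10** *In time $2^{O(w)}$ one can associate with each heavy set $D$ a set $E(D)\subseteq U\setminus D$ of size $O(w)$, such that for all distinct heavy sets $D$ and $D'$,*
$$D\cap E(D')\ne\emptyset\quad\text{or}\quad D'\cap E(D)\ne\emptyset.$$

**Proof:** Let $S$ range over the subsets of $[w]$ of size at least $\alpha w$. We construct sequences $\pi_1,\dots,\pi_w$ of elements of $[w]$, each containing a member of every $S$. Write $r_i(S)$ for the position of the first member of $S$ in $\pi_i$.

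Let $\lambda=1/(1-\alpha/2)$. When constructing $\pi_i$, give $S$ the weight $\lambda^{r_1(S)+\dots+r_{i-1}(S)}$. Among the sets not yet hit by $\pi_i$, some element belongs to at least an $\alpha$ fraction by weight. Append such an element to $\pi_i$, and repeat until every set is hit. This takes at most $w$ steps.

The sets with $r_i(S)=r$ have at most a $(1-\alpha)^{r-1}$ fraction of the weight. In passing from $i$ to $i+1$, the total weight is therefore multiplied by at most
$$\kappa=\sum_{r\ge1}\lambda^r(1-\alpha)^{r-1}<\infty .$$
The final total weight is at most $(2\kappa)^w$. Hence $\sum_i r_i(S)\le w\log_\lambda(2\kappa)=O(w)$ for every $S$.

Let $D=\{i\}\times S$. Place in $E(D)$ all the other cells of row $i$. For each $i'\ne i$, also include the cells of row $i'$ whose columns are among the first $r_{i'}(S)$ entries of $\pi_i$ (all entries, if there are fewer). Then $|E(D)|=O(w)$.

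Now let $D'=\{i'\}\times S'$ be a different heavy set. If $i'=i$, then one of $S,S'$ has an element outside the other, and the conclusion holds. If $i'\ne i$, assume by symmetry that $r_{i'}(S)\ge r_i(S')$. Then the first $r_{i'}(S)$ entries of $\pi_i$ include a member of $S'$, so $E(D)$ intersects $D'$. ∎

**Definition of $F$:** Let $J$ be the set given by Theorem 4 for $\nu=\delta^w$. Give each cell its own copy of the variables $X'$.

For $\tau:U\to[\Delta]$, let $q_\tau$ be the assignment that equals $a_{\tau(u)}$ in each cell $u$. For a heavy set $D$ and $\mathbf j=(j_1,\dots,j_w)\in J$, obtain $p(\tau,D,\mathbf j)$ from $q_\tau$ by replacing $a_{\tau(u)}$ with $a_{\tau(u),j_k}$ in each cell $u=(i,k)\in D$. Let $T(\tau,D,\mathbf j)$ be the term that requires agreement with $p(\tau,D,\mathbf j)$ on all the variables of the cells in $D\cup E(D)$. The formula $F$ is the disjunction of the distinct terms of this form.

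A term depends on $\tau$ only through $O(w)$ cells. Thus $F$ has at most
$$w2^w\cdot\Delta^{O(w)}\cdot|J|=L^{O(1)}2^{O(w)}$$
terms. It has $w^2(|X|+\Delta)$ variables, and it can be constructed in time polynomial in $2^w$ and the length of the instance.

Every $p(\tau,D,\mathbf j)$ is positive for $F$. Every $q_\tau$ is negative, because each term requires some cell to hold an assignment of the form $a_{\sigma,j}$.

**Lemma 11** *The formula $F$ is disjoint. For a yes-instance, $Mdim(F)\le2$.*

**Proof:** We claim that any two distinct terms prescribe distinct members of $A$ in some common cell. If they come from the same heavy set, they constrain the same cells, and the claim is clear. Otherwise, by Lemma 10, there is a cell in which one term prescribes some $a_{\sigma,j}$ and the other prescribes some $a_{\sigma'}$. This proves the claim, and disjointness follows.

For a yes-instance, let $b^*$ equal the assignment $b$ of Lemma 9 in every cell. By the claim, assignments that satisfy different terms are incomparable under $\le_{b^*}$. So if $p$ and $p'$ are positive and $p\le_{b^*}q\le_{b^*}p'$, then $p$ and $p'$ satisfy the same term. Since $q$ agrees with them wherever they agree with each other, it satisfies that term too. Thus $F$ is $b^*$-convex, and Lemma 1 applies. ∎

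Let $K_0=2^{\alpha w^2-1}$. Call an assignment to the variables of $F$ *everywhere poor* if its restriction to the copy of $X$ in each cell is poor. This can be checked in polynomial time.

**Lemma 12** *Let $g_1,\dots,g_K$ be everywhere poor, where $K\le K_0$. Then at least half of the functions $\tau:U\to[\Delta]$ have the following property: for each $\ell\in[K]$, there are $D$ and $\mathbf j$ such that $p(\tau,D,\mathbf j)\le_{g_\ell}q_\tau$. One such $\tau$ can be found in time polynomial in $K$, $w$ and the length of the instance.*

*For such a $\tau$, every conjunction of functions with orientations $g_1,\dots,g_K$ differs from $F$ on $q_\tau$ or on one of the assignments $p(\tau,D,\mathbf j)$.*

**Proof:** For each $\ell$ and each cell $u$, choose a list $\sigma_\ell(u)$ of which $g_\ell$ matches at least $\delta L$ entries in cell $u$. Let $c_\ell(\tau)$ be the number of cells in which $\tau$ and $\sigma_\ell$ agree, and let $\Phi(\tau)=\sum_\ell2^{-c_\ell(\tau)}$. For a uniformly random $\tau$,
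$$\mathbf E\,\Phi(\tau)=K\Bigl(1-\frac1{2\Delta}\Bigr)^{w^2}\le K\,2^{-2\alpha w^2}\le\tfrac12\,2^{-\alpha w^2}.$$
By Markov's inequality, at least half of all $\tau$ have $\Phi(\tau)\le2^{-\alpha w^2}$.

We can also find such a $\tau$ one cell at a time. Evaluate $\Phi$ on the cells fixed so far, so that it starts at $K$. At the next cell $u$, choose the value $\sigma$ for which the indices $\ell$ with $\sigma_\ell(u)=\sigma$ contribute most to the sum. They contribute at least a $1/\Delta$ fraction, and their contribution is halved. So the sum is multiplied by at most $1-1/(2\Delta)$.

Fix $\tau$ with $\Phi(\tau)\le2^{-\alpha w^2}$, and fix $\ell$. Then $c_\ell(\tau)\ge\alpha w^2$, so $\tau$ and $\sigma_\ell$ agree on some heavy set $D$. For $u=(i,k)\in D$, let $J_k$ be the set of indices $j$ such that $g_\ell$ matches $\rho_{\tau(u),j}$ in cell $u$. For the other columns $k$, let $J_k=[L]$. Every $J_k$ has at least $\delta L$ members, so there is a $\mathbf j\in J\cap(J_1\times\dots\times J_w)$. Applying part 2 of Lemma 9 in each cell of $D$ gives $p(\tau,D,\mathbf j)\le_{g_\ell}q_\tau$.

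For the last statement, suppose that the conjunction is correct on $q_\tau$. Then a conjunct with some orientation $g_\ell$ vanishes at $q_\tau$. That conjunct also vanishes at the positive assignment $p(\tau,D,\mathbf j)\le_{g_\ell}q_\tau$. ∎

For a no-instance every assignment is everywhere poor, so Lemma 12 gives $Mdim(F)>K_0$. This already shows that the exponent in Theorem 1 is optimal up to a constant factor.

**Corollary 1** *For all sufficiently large $w$, there is a disjoint DNF formula with $O(w^2)$ variables, $2^{O(w)}$ terms, and monotone dimension $2^{\Omega(w^2)}$.*

**Proof:** Use the no-instance with $X=\{x\}$ and $L=1$ in which the first list holds the pattern $x=0$ and the other lists hold the pattern $x=1$. ∎

For the hardness results, let $N$ be the length of the instance, and take $w=\lceil\log N\rceil$. Then $F$ is constructed in polynomial time. If it has $n$ variables and $t$ terms, then $2nt\le N^\beta$ for a constant $\beta$. Put $c=\alpha/(2\beta^2)$. Then
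$$(2nt)^{c\log(2nt)}\le2^{\alpha w^2/2}=o(K_0).\tag{2}$$
We assume throughout that $N$ is sufficiently large.

**Theorem 5** *There is a constant $c>0$ such that, given a disjoint DNF formula $F$ with $n$ variables and $t$ terms, it is NP-hard to distinguish between*
$$Mdim(F)\le2\qquad\text{and}\qquad Mdim(F)>\max\{2,(nt)^{c\log(nt)}\}.$$
*Unless P = NP, no polynomial-time algorithm finds a monotone basis, of any size, for every disjoint DNF formula of dimension at most 2.*

**Proof:** The first statement follows from Lemmas 8, 11 and 12, together with (2).

For the second, run the algorithm on $F$ for its allotted time. Accept iff it outputs an assignment that is not everywhere poor. This never happens for a no-instance. For a yes-instance the output is a basis of size $N^{O(1)}\le K_0$, and by Lemma 12 its members cannot all be everywhere poor. ∎

It remains to simulate a learner. As in [10], the issue is how to answer its equivalence queries. Lemma 12 shows that each hypothesis either settles the instance or has a counterexample that is easy to find.

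**Theorem 6** *There is a constant $c>0$ with the following property. Let $\theta$ be nondecreasing and time-constructible. Suppose that $\mathcal R^2$ can be learned in terms of $\mathcal R^*$ with membership and equivalence queries in time $\theta(ns)$, using hypotheses with $O((ns)^{c\log(ns)})$ conjuncts. Then every problem in NP can be solved, on inputs of length $m$, in time polynomial in $m$ and $\theta(m^{O(1)})$. In particular:*

1. *$\mathcal R^2$ can be learned in terms of $\mathcal R^*$ in polynomial time if and only if P = NP.*
2. *It cannot be so learned in time $O((ns)^{c\log(ns)})$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log m)})$.*
3. *Under the Exponential Time Hypothesis, there is a $\gamma>0$ such that it cannot be so learned in time $O(2^{(ns)^\gamma})$ with $O((ns)^{c\log(ns)})$ conjuncts.*

**Proof:** Given an instance of pattern avoidance, construct $F$ and run the learner for at most $\theta(N^\beta)$ steps. Answer membership queries by evaluating $F$. Treat each hypothesis $G$, including the final output, as follows.

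Reject if $G$ is not a conjunction of at most $K_0$ unate DNF formulas. Otherwise read off an orientation of each conjunct, and accept if one of these is not everywhere poor. If they are all everywhere poor, compute $\tau$ as in Lemma 12. Evaluate $G$ on $q_\tau$ and on the $N^{O(1)}$ assignments $p(\tau,D,\mathbf j)$. One of them is a counterexample, and we return it. If the learner halts or runs out of time before we have accepted, reject.

A no-instance is never accepted. For a yes-instance, Lemma 11 shows that $F$ represents a target in $\mathcal R^2$ of size $s\le2t$. All our answers are correct for this target, and by (2) no hypothesis has more than $K_0$ conjuncts. Unless we accept earlier, the learner produces a hypothesis equivalent to $F$ within the time limit. That hypothesis has no counterexample, so we accept it.

The simulation takes time polynomial in $N$ and $\theta(N^\beta)$, and Lemma 8 gives the general statement. The number of conjuncts is at most the running time, so parts 2 and 3 and the "only if" direction of part 1 follow. If P = NP, then $\mathcal R^2$ is even properly learnable in polynomial time [10, Theorem 4]. ∎

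The lower bounds apply equally to $\mathcal R^k$ for every $k\ge2$, since these classes contain $\mathcal R^2$. They also hold when the conjuncts are arbitrary unate functions, provided that each is given with an orientation and can be evaluated in polynomial time.

## Appendix

### PAC learning with membership queries is also hard

A PAC learner receives an accuracy parameter $\epsilon$ and labeled examples drawn from an unknown distribution. With probability at least $2/3$, it must output a hypothesis whose error under that distribution is at most $\epsilon$. We allow it to use randomness and membership queries.

**Theorem 7** *Unless NP = RP, the class $\mathcal R^2$ cannot be PAC learned in terms of $\mathcal R^*$, with membership queries, in time polynomial in $n$, $s$ and $1/\epsilon$.*

**Proof:** Construct $F$ as for Theorem 5, and let $M=N^{O(1)}$ be the number of pairs $(D,\mathbf j)$. To draw an example, choose $\tau$ uniformly, and then choose uniformly from the list of $M+1$ assignments consisting of $q_\tau$ and the $p(\tau,D,\mathbf j)$. Run the learner on the target $F$ with $\epsilon=1/(3(M+1))$, for the time allotted to targets of size $2t$. Accept iff it outputs a formula in $\mathcal R^*$ and the orientation read off from some conjunct is not everywhere poor.

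A no-instance is never accepted. For a yes-instance, the output has $N^{O(1)}\le K_0$ conjuncts. If all their orientations are everywhere poor, then by Lemma 12 its error is at least $1/(2(M+1))>\epsilon$. So we accept whenever the learner succeeds. By Lemma 8, NP = RP. ∎

## References

[1] Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A., and Pitassi, T. (2008), The complexity of properly learning simple concept classes, *J. Comput. System Sci.* **74**, 16–34.

[2] Alon, N., Feige, U., Wigderson, A., and Zuckerman, D. (1995), Derandomized graph products, *Computational Complexity* **5**, 60–75.

[3] Angluin, D. (1988), Queries and concept learning, *Machine Learning* **2**, 319–342.

[4] Angluin, D., Hellerstein, L., and Karpinski, M. (1993), Learning read-once formulas with queries, *J. ACM* **40**, 185–210.

[5] Balodis, K., Ben-David, S., Göös, M., Jain, S., and Kothari, R. (2021), Unambiguous DNFs and Alon–Saks–Seymour, *in* "Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science"; arXiv:2102.08348.

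[6] Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. (2000), Learning functions represented as multiplicity automata, *J. ACM* **47**, 506–530.

[7] Bshouty, N. (1995), Exact learning Boolean functions via the monotone theory, *Information and Computation* **123**, 146–153.

[8] Dinur, I. (2007), The PCP theorem by gap amplification, *J. ACM* **54** (3), Article 12.

[9] Feige, U. (1998), A threshold of ln n for approximating set cover, *J. ACM* **45**, 634–652.

[10] Feigelson, A., and Hellerstein, L. (1998), Conjunctions of unate DNF formulas: Learning and structure, *Information and Computation* **140**, 203–228.

[11] Göös, M. (2015), Lower bounds for clique vs. independent set, *in* "Proceedings of the 56th IEEE Symposium on Foundations of Computer Science."

[12] Linial, N., Luby, M., Saks, M., and Zuckerman, D. (1997), Efficient construction of a small hitting set for combinatorial rectangles in high dimension, *Combinatorica* **17**, 215–234.

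[13] Pabbaraju, C. (2026), Optimal unambiguous DNFs and Alon-Saks-Seymour, arXiv:2608.02533.

[14] Papadimitriou, C., and Yannakakis, M. (1991), Optimization, approximation, and complexity classes, *J. Comput. System Sci.* **43**, 425–440.

[15] Yannakakis, M. (1991), Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* **43**, 441–466.
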